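# Approximate Monitors over Lossy Event Streams Can Need $2^{(1-\varepsilon)n}$ States, Even on Random Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal monitor of Kushwaha, Purandare and Dwyer for an $n$-state property over a lossy event stream has up to $2^{n-1}$ states. They therefore propose smaller monitors that miss some violations. We show that for some properties such monitors miss almost all violations. Let the trace be uniformly random over two letters, with each event erased independently with a fixed probability $\rho\in(0,1)$. For every $\varepsilon\in(0,1)$ and all large $n$, we construct a property with at most $n$ states whose optimal monitor reports a violation within polynomially many events with probability at least $1-1/n$. Every monitor with at most $2^{(1-\varepsilon)n}$ states and no false positives reports with probability $2^{-\Omega(n)}$, however long it runs. For randomized monitors with worst-case false-positive probability $f$, the bound is $(1+\varepsilon)f+2^{-\Omega(n)}$. The leading constant in the size exponent is optimal, as is the order of the exponent in the error term.

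**Keywords:** Runtime Verification · Lossy Event Streams · Lower Bounds

## 1 Introduction

A runtime monitor shares its resources with the program it observes, so its size matters. For a finite-state property and a fully observed execution, little memory is needed: the monitor stores one state of an automaton. When events are lost, the execution may be in any of several states, and the monitor must account for all of them before it reports a violation.

Kushwaha, Purandare and Dwyer [1] give a general framework for this setting. They construct a monitor that is *complete*, meaning that it has no false positives, and that reports every violation any complete monitor can report. For an $n$-state property it has at most $2^{n-1}$ states. They evaluate it by the fraction of violations it reports on uniformly random traces with random losses. For large properties they seek monitors of polynomial size, and they show how to discard states while preserving completeness. They do not determine how much detection power can survive.

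Lower bounds for exact determinization do not answer this question. The streams that distinguish exponentially many states might be rare. A small monitor might also ignore a difficult part of the stream and report later. Finally, random erasures keep perturbing the set of possible states, and it is not clear that this set can carry close to $n$ bits that matter.

In this paper we show that it can, already for independent erasures over two letters. We do so by (a) *constructing properties on which the optimal monitor reports almost every violation, while complete monitors with $2^{(1-\varepsilon)n}$ states report an exponentially small fraction*, and (b) *proving that randomized monitors of that size barely exceed their worst-case false-positive probability*. We then (c) *derive the same size bound for over-approximating an NFA under the uniform distribution*, and (d) *give a weaker bound for traces of only $n$ events*.

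The next section outlines the construction. After the definitions in §3, we prove the main theorem in §4. §5 contains its consequences and the bound for short traces, and §6 discusses related work.

## 2 Overview

Each way of filling in the erased events gives a run of the property automaton. A complete monitor may report only when all these runs have failed.

Consider four runs circulating in four slots of a ring. Rare patterns in the stream *kill* the run in a given slot. Rarer patterns let it *return* to a hub, from which all slots are refilled. After kills in slots 1 and 3, the optimal monitor knows that only slots 2 and 4 are occupied, so it ignores a return in slot 3. A monitor that has forgotten the kill in slot 3 must assume that the ring is full again.

Our property has a ring of $m\approx n$ slots and two small additional components.

```
 timer ──────▶ hub ──────▶ safe
               │ ▲
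               ▼ │ return
               ring ──kill──▶ error
```

**Fig. 1.** The components of the property. Runs can also fail on leaving the timer.

Occasionally the stream empties the hub. In each slot a return precedes a kill with probability about $\lambda/m$, so the ring then dies out with probability about $e^{-\lambda}$. When half the slots are dead, the occupied ones form a nearly uniform subset, which takes about $m$ bits to describe. A smaller monitor is unsure about $\eta m$ dead slots, for a constant $\eta>0$. It can confirm extinction only with probability about $e^{-(1+\eta)\lambda}$.

With $\lambda=\Theta(\log m)$, both probabilities are inverse polynomial and their ratio is a large polynomial. We choose the rate of escape from the hub to a safe state between the two resulting extinction rates. Runs then almost never escape, but a small monitor cannot rule out that one did. The timer feeds the hub at long intervals, and this repetition makes the small monitor's chance of reporting exponentially small.

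## 3 Basic Definitions

Notation: Time $t$ is the moment after $t$ symbols have been read, and $\omega(s,t]=\omega_{s+1}\cdots\omega_t$. *Distance* between distributions means total variation distance, and $H$ is binary entropy. Implicit constants may depend on the fixed parameters, such as $\rho$ and $\varepsilon$, but not on $n$ or the monitor. The mark ■ indicates that the proof is in the appendix.

### 3.1 Properties and lossy streams

**Definition 1 (Property).** A property is a DFA over $\Sigma=\{a,b\}$ with an absorbing error state. An execution is *violating* if it reaches that state.

Minimizing the DFA, as [1] requires, changes none of the notions below.

**Definition 2 (Streams and completions).** A stream is a word over $\Gamma=\{a,b,?\}$. A *completion* replaces each $?$ by a letter, and a *run* is the path of the DFA on a completion. The *$a$-filling* replaces every $?$ by $a$, and the *$b$-filling* is defined likewise. A finite stream is *explainable* if it has a non-violating completion.

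This is the dropped-count loss of [1] with count bound 1. The optimal monitor reports exactly on the streams that are not explainable [1, Theorem 3].

**Definition 3 (Random stream).** Fix $\rho\in(0,1)$, and put $y=(1-\rho)/2$ and $q=1-y$. Under the law $\mu$, the symbols are independent and equal $a,b,?$ with probabilities $y,y,\rho$.

This is a uniformly random trace with independent erasures. Note that $y<1/2<q$.

### 3.2 Monitors

**Definition 4 (Monitor).** A monitor $M$ is a finite probabilistic automaton over $\Gamma$ with an absorbing alarm state. Its initial state may be random. Its *alarm probability* $\mathrm{al}(M)$ is the probability that it ever alarms on an infinite stream drawn from $\mu$. Its *false-positive probability* is
$$\mathrm{fp}(M)=\sup\{\Pr[M\text{ alarms on }\omega]:\omega\text{ finite and explainable}\}.$$
The monitor is *complete* if $\mathrm{fp}(M)=0$.

*Remark 1.* For every $n$-state property that can be violated and every $f\in[0,1]$, some monitor with at most $n+1$ states has $\mathrm{fp}\le f$ and $\mathrm{al}\ge f+(1-f)y^n$. It alarms immediately with probability $f$. Otherwise it checks whether the stream begins with one fixed shortest violating execution, whose length is less than $n$.

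## 4 A Property That Defeats Approximate Monitors

We show that the monitor of Remark 1 can be essentially the best one available with $2^{(1-\varepsilon)n}$ states.

**Theorem 1.** *For all $\rho,\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all sufficiently large $n$, some property with at most $n$ states satisfies the following under $\mu$.*

1. *The optimal monitor alarms within $n^C$ events with probability at least $1-1/n$.*
2. *Every monitor $M$ with at most $2^{(1-\varepsilon)n}$ states has*
$$\mathrm{al}(M)\le(1+\varepsilon)\,\mathrm{fp}(M)+2^{-cn}.$$

The size cannot be raised to $2^{n-1}$, which suffices for the optimal monitor. By Remark 1, the term $2^{-cn}$ cannot be made smaller than $y^n$.

### 4.1 The construction

Let $m=\lfloor n/(1+\varepsilon/2)\rfloor$. Call a monitor *small* if it has at most $2^{(1-\varepsilon/2)m}$ states. For large $n$ this includes all monitors in part 2.

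Fix $\eta\in(0,1/8]$ with $H(4\eta)\le\varepsilon/4$, and put $G=m^{32/\eta}$. Choose the following integers in order.

| Integer | Choice | Derived quantities |
|---|---|---|
| $k$ | least with $(y/q)^k\le G^{-6}$ | $\kappa=y^k$ |
| $r$ | least with $y^r\le q^k/G^2$ | $u=y^r$ |
| $r'$ | greatest with $q^{r'}\ge 8u\ln m/(\eta m)$ | $p=q^{r'}$, $\lambda=mp/u$ |
| $\Lambda$ | $\lceil G^2/u\rceil$ | $\theta=\Lambda\kappa$, $\beta=\theta e^{-(1+\eta)\lambda}$ |
| $J$ | $2\lfloor 1/(m\beta)\rfloor$ | $B=J\Lambda$ |
| $\ell$ | greatest with $q^\ell\ge m/B$ | $\zeta=q^\ell$ |
| $h$ | least with $y^h\le 1/(m^2B)$ | $\tau=y^h$, $N=\lfloor\varepsilon m/(4h)\rfloor$ |

Each defining inequality is tight up to a constant factor. All these quantities lie between $m^{-O(1)}$ and $m^{O(1)}$, and $k,r,r',\ell,h$ are $O(\log m)$. Since $8\ln m\le\eta\lambda<16\ln m$ and $\kappa/u=O(G^{-4})$, we have
$$e^{\eta\lambda}\ge m^8,\qquad e^{2\lambda}\le G,\qquad \theta=O(G^{-2}),\qquad \theta/G\le\beta. \tag{1}$$
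Also $p<u$, so $r<r'$. Finally, $\zeta<q^k$ gives $\ell>k$. Hence $y^\ell\le\zeta G^{-6}$, which gives $h<\ell$.

Put $s_i=k(i+2r'i^2)$ for $1\le i\le r'$, and let $w=s_{r'}=O(\log^4m)$. Consecutive $s_i$ are more than $k$ apart.

The property has an error state, an absorbing non-error state *safe*, and three components.

- **Timer.** Execution starts here. The timer greedily counts disjoint occurrences of $a^h$. After the $N$th it reads $\ell-h$ more events. It enters the hub if they are all $a$, and the error state otherwise.
- **Hub.** The hub counts the current block of equal letters, starting afresh on each entry. On the $k$th consecutive $a$ it moves to the ring's entry state $e$. On the $\ell$th consecutive $b$ it moves to safe.
- **Ring.** A run at $e$ at time $s$ inspects the events at positions $s+s_i$. If the first $r$ are all $b$, it enters the error state at time $s+w$. If all $r'$ are $a$, it enters the hub at time $s+w$. Otherwise it is back at $e$ at time $s+m$.

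The number of states is at most $(Nh+\ell)+(k+\ell)+(m+3w)+2\le n$.

We now name some patterns in the stream itself, before any $?$ is filled in.

**Definition 5 (Crashes and probes).** There is a *crash* at $t$ if $\omega(t-k,t]=a^k$. The *probe* at $s$ is a *kill* if $\omega_{s+s_i}=b$ for all $i\le r$. It is a *return* if $\omega_{s+s_i}\ne b$ for all $i\le r'$, and *blank* if it is neither. A *slot* is a residue class of times modulo $m$, and a *round* consists of $m$ consecutive probes.

Crashes, kills and returns have probabilities $\kappa$, $u$ and $p$. For a run at $e$ at time $s$, the probe at $s$ has the following effect.

- After a kill, every continuation fails.
- After a return, the $a$-filled continuation enters the hub.
- After a blank probe, no continuation enters the hub on this lap, and the $a$-filled one comes back to $e$.

Set
$$R=\Big\lceil\frac{\ln2}{u+p}\Big\rceil,\qquad R'=\lceil m/u\rceil,\qquad F=m\lceil m/q^k\rceil,\qquad \Delta=3mR'.$$
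Then $\Delta=O(\Lambda/G)$, and $\Delta$ exceeds both $F+2k+w$ and $m(R+1+R')+w$.

**Lemma 1.** *The joint law of at most $\Delta$ consecutive probes is within distance $O(1/G)$ of the* ideal law, *in which the probes are independent and each is a kill with probability $u$ and a return with probability $p$.* ■

### 4.2 The optimal monitor

A *cell* is a stream of length $\Lambda$. In a random cell, let $T$ be the time of the first crash lying wholly inside it, with $T=\infty$ if there is none. Call $t$ *central* if $\Delta\le t\le\Lambda-\Delta$. We have $\Pr[T<\infty]\le\theta$, and for central $t$,
$$\kappa/4\le q\kappa(1-\theta)\le\Pr[T=t]\le\kappa. \tag{2}$$
For the lower bound, require a crash at $t$, a symbol other than $a$ at $t-k$, and no crash before $t-k$.

**Definition 6 (Wiping cell).** A cell is *wiping* if each of its completions takes every hub or ring state to error or safe.

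**Lemma 2.** *A random cell is wiping with probability $\alpha=\Omega(\theta e^{-\lambda})$.*

*Proof.* Suppose that $T=t$ is central and that

- (W1) no probe in $[t-k-w,t)$ is a return;
- (W2) in every slot, the first non-blank probe in $[t,t+mR')$ exists and is a kill.

Every run in the hub at time $t-k$ leaves it by time $t$. By (W1), no run enters the hub during $(t-k,t+w)$. Thus every run that remains in the ring reaches $e$ during $[t,t+m)$, and (W2) makes it fail within the cell. So the cell is wiping.

Condition (W2) is independent of $T=t$. By Lemma 1 and (1), its probability is at least
$$(1+\lambda/m)^{-m}-me^{-m}-O(1/G)\ge e^{-\lambda}/2.$$
A crash at $t$ fixes at most one position of any probe. Hence the probability that there is a crash at $t$ and (W1) fails is at most $2\kappa(k+w)p=O(\kappa/G)$. Use (2) and sum over the at least $\Lambda/2$ central times. ∎

*Proof of Theorem 1, part 1.* Cut the stream into blocks of length $h$, and let $t^*$ be the end of the $N$th block equal to $a^h$. Then $\mathbb E t^*=Nh/\tau=O(m^3B)$. By time $t^*$, every completion contains $N$ disjoint occurrences of $a^h$.

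Suppose a run moves from the timer to the hub at time $s$ and first reaches safe at time $s'+\ell$, where $s'\ge s$. Then:

- $t^*>s-\ell$;
- $\omega(s-\ell,s]$ contains no $b$;
- none of the first $\lfloor(s'-s)/\Lambda\rfloor$ cells after $s$ is wiping;
- $\omega(s',s'+\ell]$ contains no $a$.

These events depend on disjoint sets of positions. Summing over $s$ and $s'$, the probability that any run ever reaches safe is at most
$$\mathbb E t^*\cdot\zeta^2\cdot\frac{\Lambda}{\alpha}=O\Big(\frac{m^5}{J\alpha}\Big)=O(m^6e^{-\eta\lambda})=O(m^{-2}).$$

No run is in the timer at the stopping time $t^*+\ell$. At the end of the first wiping cell after that time, every run is in error or safe. This takes expected total time $\mathbb E t^*+\ell+\Lambda/\alpha=m^{O(1)}$. Markov's inequality completes the proof. ∎

### 4.3 What a small monitor learns from a cell

The next lemma is the only place where we use the size of the monitor.

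**Lemma 3.** *Let $X$ be a random set of slots. Suppose its law is within distance $\delta$ of one that includes each slot independently with a common probability $1/2+o(1)$. Let $U$ be a jointly distributed variable with at most $2^{(1-\varepsilon/2)m}$ values, and let $X'$ be a conditionally independent copy of $X$ given $U$. Then*
$$\Pr\big[\,|X\cup X'|<(1/2+\eta)m\,\big]\le4\delta+2^{-\Omega(m)}.\qquad■$$

A run is *resting* if it is in safe, or if it is in the hub and none of the $a$'s it is currently counting was filled in for a $?$. A run that has just entered the hub is resting. Under $b$-filling, a resting run stops resting only at a crash whose $k$ symbols it has read in the hub.

**Definition 7 (Surviving cell).** A cell is *surviving* if $T=\infty$, or if $T=t$ is central and the following hold.

- (S1) Every slot contains a time $s\in(t-k-F,t-k]$ such that $\omega_{s-k}=b$ and $\omega(s-k,s]$ contains no $b$.
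- (S2) All probes in $(t-k-F,t)$ are blank.
- (S3) No crash lies wholly in $(t,\Lambda]$.
- (S4) In some slot, the first non-blank probe in $[t,t+m(R+1+R'))$ exists and is a return.

Let $S$ be the event that a random cell is surviving. Then $\Pr[\neg S]\le\theta$.

**Lemma 4.** *If a run is resting at the start of a surviving cell, and no crash straddles that start, then some continuation is resting at the end of the cell.*

*Proof.* We may assume that no continuation reaches safe. If $T=\infty$, use the $b$-filling. Otherwise the $b$-filled run rests until time $t-1$. For each slot, (S1) lets it branch off, by $a$-filling, to $e$ at a time in that slot. By (S2), this branch is at $e$ during $[t,t+m)$. By (S4), one of the branches enters the hub during $(t,\Lambda]$. By (S3), its $b$-filled continuation rests until the cell ends. ∎

**Lemma 5.** *Start a small monitor in any state, and let $V$ be its state after a random cell. Then*
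$$\mathbb E\big[\Pr[\neg S\mid V]^2\big]=O(\beta).$$

*Proof.* The probability that $T$ is finite and not central is $O(\Delta\kappa)=O(\theta/G)$. Given a crash at a central time $t$, we bound the failure probabilities of the first three conditions.

- (S1) fails with probability at most $me^{-ym}$, since each slot has $\lceil m/q^k\rceil$ independent chances of probability $yq^k$.
- (S2) fails with probability at most $(F+k)(u+2p)=O(1/G)$, since the crash fixes at most one position of each probe.
- (S3) fails with probability at most $\theta$.

Let $D$ be the event that $T$ is central and (S4) fails. Summing over $t$ gives $\Pr[\neg S\setminus D]=O(\theta/G)=O(\beta)$.

We use two elementary facts about the quantity $\mathbb E[\Pr[A\mid V]^2]$. It can only increase when we condition on more variables. Also, if $A\subseteq A_1\cup A_2$, it is at most $2\mathbb E[\Pr[A_1\mid V]^2]+2\Pr[A_2]$. Since $\Pr[T<\infty]\le\theta$, it is enough to prove, conditionally on $T=t$ for each central $t$, that
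$$\mathbb E\big[\Pr[D\mid V]^2\big]=O(e^{-(1+\eta)\lambda}). \tag{3}$$

Under this conditioning, the symbols after $t$ still have law $\mu$. Number the rounds from time $t$, put $t'=t+m(R+1)$, and define:

- $I$, the event that in the first $R$ rounds no slot has a return as its first non-blank probe;
- $X$, the set of slots that are blank throughout those rounds;
- $U$, the monitor's state at time $t'$;
- $Z=\omega(t',\Lambda]$;
- $Y$, the set of slots whose first non-blank probe in $[t',t'+mR')$ exists and is a return.

The set $Y$ is a function of $Z$. Since $w<m$, the word $Z$ is independent of $(\mathbf 1_I,X,U)$. Round $R+1$ is entirely blank except with probability $O(1/G)$. When it is blank, $D$ implies
$$D'=I\cap\{X\cap Y=\emptyset\}.$$
So it suffices to prove (3) for $D'$.

The state $V$ is generated from $U$, $Z$ and fresh random choices. Therefore
$$\mathbb E\big[\Pr[D'\mid V]^2\big]\le\mathbb E\big[\Pr[D'\mid U,Z,\mathbf 1_I]^2\big]=\Pr[I]\cdot\Pr[(X\cup X')\cap Y=\emptyset]. \tag{4}$$
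In the last probability, $(X,U)$ is drawn conditionally on $I$, the set $X'$ is a conditionally independent copy of $X$ given $U$, and $Y$ is independent of all three.

We evaluate (4) using Lemma 1. Let $z=(1-u-p)^R=1/2+O(u)$. Under the ideal law,
$$\Pr[I]=\Big(1-\frac{(1-z)p}{u+p}\Big)^m=\Theta(e^{-\lambda/2}).$$
Given $I$, the slots then belong to $X$ independently, each with probability
$$\frac{z}{1-(1-z)p/(u+p)}=\frac12+o(1).$$
For the true law, it follows that $\Pr[I]=\Theta(e^{-\lambda/2})$ and that Lemma 3 applies with $\delta=O(1/(G\Pr[I]))$.

Under the ideal law, slots belong to $Y$ independently with probability $(\lambda/m)(1-O(\lambda/m))$. So under the true law, $Y$ avoids a fixed set of at least $(1/2+\eta)m$ slots with probability $O(e^{-(1/2+\eta)\lambda}+1/G)$. The right side of (4) is thus
$$O\big(e^{-(1+\eta)\lambda}+1/G\big)+2^{-\Omega(m)}.$$
By (1), this proves (3). ∎

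### 4.4 Hiding a non-violating execution

Let $\mathrm{cnt}(x)$ be the greedy count of disjoint occurrences of $a^h$ in an execution $x$. It is the sum of $\lfloor j/h\rfloor$ over the lengths $j$ of the maximal blocks of $a$'s. Changing one $b$ to $a$ increases it by 0 or 1.

Call a stream *ready* if its $b$-filling has count at most $N-2$ and its $a$-filling has count at least $N-1$.

**Lemma 6.** *There is a law $\nu$ on $\Gamma^B$ with two properties.*

1. *A ready stream followed by any word in the support of $\nu$ has a completion that reaches safe.*
2. *From any state of a small monitor, the laws of its state after $B$ symbols drawn from $\nu$ and from $\mu$ are within distance $O(m^{-1/2})$.*

*Proof.* Let $\nu_0$ draw $J$ independent cells, each conditioned on $S$. Let $V_0,\dots,V_J$ be the monitor's states at the cell boundaries. Write $\pi(v,v')$ for the $\mu$-probability of $\neg S$, given that a cell takes the monitor from $v$ to $v'$. The likelihood ratio of the state sequence under $\nu_0$ against $\mu$ is
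$$L=\prod_{j=1}^J\frac{1-\pi(V_{j-1},V_j)}{\Pr[S]}.$$
Under $\mu$ and given the earlier states, each factor has mean 1. By Lemma 5 its second moment is $1+O(\beta)$. Hence $\mathbb EL^2\le e^{O(J\beta)}=1+O(1/m)$, and $\mathbb E|L-1|=O(m^{-1/2})$. This proves property 2 for $\nu_0$.

Let $\nu$ be $\nu_0$ conditioned on the following events.

- (P1) No crash straddles a boundary between two cells.
- (P2) The word has no factor $a^h$.
- (P3) Some crash-free cell in the first half contains a $b$ followed by $\ell$ symbols other than $b$.
- (P4) Some crash-free cell in the second half contains $\ell$ consecutive symbols other than $a$.

Each cell of $\nu_0$ has density at most 2 with respect to $\mu$. So (P1) fails with probability at most $4Jk\kappa=O(1/G)$, and (P2) fails with probability at most $4B\tau=O(m^{-2})$.

For (P3), take $\lfloor\Lambda/(\ell+1)\rfloor$ disjoint windows in a cell. Under $\mu$, each shows the required pattern with probability $y\zeta$. Given that one does, the symbols remain independent, and those in that window equal $a$ with probability at most $y/q$. The probability of a crash, or of the pattern in another window, is then at most
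$$\theta+(\ell+k+1)(y/q)^k+\Lambda\zeta=o(1).$$
Thus a cell is crash-free and contains the pattern with probability $\Omega(\Lambda\zeta/\ell)$. Conditioning on $S$ only increases this probability. So (P3) fails with probability at most $e^{-\Omega(B\zeta/\ell)}=e^{-\Omega(m/\log m)}$. The same argument applies to (P4). Hence $\nu$ is within distance $O(m^{-2})$ of $\nu_0$, and property 2 holds for $\nu$.

For property 1, consider the whole stream up to and including the $b$ in (P3). Its $a$-filling has count at least $N-1$. Its $b$-filling has count at most $N-1$: by (P2), only the block of $a$'s crossing the end of the ready stream can add to the count, and it adds at most 1. Changing the filled letters one at a time gives a completion with count exactly $N-1$.

Continue this run by $a$-filling the next $\ell$ symbols. It enters the hub, and under $b$-filling it rests until that crash-free cell ends. By Lemma 4 and (P1), some continuation is resting at the start of the cell in (P4). The $b$-filling of that cell takes it to safe. ∎

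*Proof of Theorem 1, part 2.* We first show that $\omega(0,iB]$ is ready with probability $1-2^{-\Omega(m)}$ whenever $m\le i<2m$. It has $N-1$ disjoint factors $a^h$ with probability at most
$$(2mB\tau)^{N-1}\le(2/m)^{N-1}=2^{-\Omega(m)},$$
since $N=\Omega(m/\log m)$. It also contains $\lfloor mB/h\rfloor$ disjoint windows of length $h$, each free of $b$ with probability $q^h\ge m/B$. The expected number of $b$-free windows is $\Omega(m^2/\log m)$. By Chernoff's bound, there are at least $N$ except with probability $2^{-\Omega(m)}$.

Let $\mu_i$ draw $\omega(iB,(i+1)B]$ from $\nu$ and all other symbols independently from $\mu$. By Lemma 6, every prefix of such a stream is explainable, except with probability $2^{-\Omega(m)}$. Therefore
$$\Pr_{\mu_i}[M\text{ ever alarms}]\le\mathrm{fp}(M)+2^{-\Omega(m)}. \tag{5}$$

Let $W_j$ be the monitor's state at time $jB$. Let $L_i$ be the likelihood ratio of $(W_0,\dots,W_{2m})$ under $\mu_i$ against $\mu$. It depends only on $W_i$ and $W_{i+1}$. By Lemma 6 and Markov's inequality,
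$$\Pr_\mu[L_i<1-\varepsilon/4\mid W_0,\dots,W_i]=O(m^{-1/2}).$$
The probability that this happens for at least $\varepsilon m/4$ of the $m$ indices is at most $2^m\,O(m^{-1/2})^{\varepsilon m/4}\le2^{-m}$. Otherwise the average $\bar L$ of the $L_i$ satisfies
$$\bar L\ge(1-\varepsilon/4)^2\ge1/(1+\varepsilon).$$

Let $g(v)$ be the probability that $M$ ever alarms from state $v$ under $\mu$. By (5),
$$\mathrm{al}(M)=\mathbb E_\mu\, g(W_{2m})\le(1+\varepsilon)\,\mathbb E_\mu[g(W_{2m})\bar L]+2^{-m}\le(1+\varepsilon)\,\mathrm{fp}(M)+2^{-\Omega(m)}.\qquad∎$$

## 5 Instantiations and Limitations

**Approximate alternate monitors.** The method of [1, §7] keeps some subsets of the property's states and redirects transitions to supersets. The result is always complete. For the property of Theorem 1, a random trace is violating with probability at least $1-1/n$. So every choice of at most $2^{(1-\varepsilon)n}$ subsets and of redirections reports only a $2^{-\Omega(n)}$ fraction of the violations.

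**Over-approximating an NFA.** At $\rho=1/3$, the law $\mu$ is uniform on $\Gamma$. This gives a statement about automata alone.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all large $n$, some NFA $A$ with at most $n$ states over three letters satisfies the following at every length $t\ge n^C$. The NFA accepts at most a $1/n$ fraction of the words. Every DFA with at most $2^{(1-\varepsilon)n}$ states whose language contains $L(A)$ accepts at least a $1-2^{-cn}$ fraction.*

*Proof.* Obtain $A$ from the property by letting $?$ follow either letter and making all non-error states accepting. It accepts exactly the explainable streams, which are closed under prefixes. Merging the rejecting states of the DFA into one absorbing alarm state therefore gives a complete monitor. This monitor alarms on every word the DFA rejects. Apply Theorem 1. ∎

**Short traces.** The exponent $C$ in Theorem 1 is large. A simpler construction gives a weaker separation within $n$ events.

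**Theorem 2.** *Fix $\rho,\gamma\in(0,1)$. For all large $n$, some property with at most $n$ states satisfies the following under $\mu$. The optimal monitor alarms within $n$ events with probability $1-O(n^{-\gamma/6})$. Every monitor $M$ with at most $2^{n^{1-\gamma}}$ states has $\mathrm{al}(M)\le\mathrm{fp}(M)+O(n^{-\gamma/6})$.* ■

**Limitations.** Our properties are built for a given loss rate, and the bounds are asymptotic. They do not predict how approximation performs on the small properties tested in [1]. Those experiments also lose events in bursts, whereas our erasures are independent. Finally, false positives are measured on the worst explainable stream, which extends the notion of completeness in [1]. If they were averaged over random traces instead, always alarming would do well here.

## 6 Related Work

Kushwaha et al. [1] supply the loss framework, the optimal monitor, the upper bound $2^{n-1}$ and the proposal of approximate monitors. They give no lower bound for approximation. Joshi et al. [2] earlier studied LTL monitoring under the same kind of loss.

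Exponential lower bounds for exact determinization are classical [3], and Aceto et al. [4] prove such bounds for monitors. These results require the same verdict on every input. Theorem 1 applies to complete monitors that retain only an exponentially small share of the alarms on random input.

Gange et al. [5] search for over-approximating DFAs within a state budget. Češka et al. [6] reduce NFAs with error measured under a distribution on words, and they prove the associated decision problem PSPACE-complete. Those works concern finding a good approximation. Corollary 1 shows that a good deterministic one need not exist, even with three letters and the uniform distribution.

The closest lower bounds we know concern one-way communication, as in Kremer et al. [7], and approximation by ordered binary decision diagrams, as in Bollig et al. [8]. Theorem 2 adapts the standard argument for the index problem from the former area. We know of no earlier average-case bound that reaches the exponent $(1-\varepsilon)n$ in the number of automaton states over a fixed alphabet, or that does so when erasures are the only source of nondeterminism. The tools in our proof are standard: Poisson approximation [9], counting in Hamming balls, and second moments of likelihood ratios.

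## 7 Conclusion and Future Work

For every fixed rate of independent erasures, there are properties on which saving a constant fraction of the optimal monitor's $n-1$ bits loses almost all of its detection power. A guarantee for approximate complete monitors must therefore restrict the property or the source of traces. It remains open how short the traces can be while a bound of $(1-\varepsilon)n$ bits still holds, and whether Theorem 1 extends to bursty losses.

## Appendix

### A.1 Proofs for §4

*Proof of Lemma 1.* We use the process form of the Chen–Stein theorem [9]. Let $(I_i)$ be finitely many indicators, each independent of the family of those outside a neighbourhood $\mathcal N_i\ni i$. Their joint law is within distance $O(b_1+b_2)$ of the independent law with the same marginals, with an absolute constant, where
$$b_1=\sum_i\sum_{j\in\mathcal N_i}\mathbb EI_i\,\mathbb EI_j,\qquad b_2=\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb E[I_iI_j].$$

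Take a kill indicator and a return indicator for each probe. A neighbourhood consists of the indicators of all probes within distance $w$.

For $i\ne j$, the number $(s_i-s_j)/k=(i-j)+2r'(i^2-j^2)$ determines $i-j$ by reduction modulo $2r'$, and then determines $i+j$. So two distinct probes share at most one position. The condition at each position has probability at least $y$. Hence two indicators of distinct probes are both 1 with probability at most $u^2/y$. The two indicators of one probe are never both 1. Thus
$$b_1+b_2=O(\Delta wu^2)=O(m^2wu)=O(1/G).$$
The independent law differs from the ideal law, in which a probe cannot be both a kill and a return, by a further $O(\Delta up)=O(1/G)$. ∎

*Proof of Lemma 3.* Call a set *heavy* if its probability under the law of $X$ is more than twice its probability under the product law. Then $X$ is heavy with probability at most $2\delta$. Every other set has probability at most $2^{-m+o(m)}$.

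A Hamming ball of radius $4\eta m$ contains at most $2^{H(4\eta)m}\le2^{\varepsilon m/4}$ sets. The probability that $X$ is not heavy and $|X\triangle X'|\le4\eta m$ equals
$$\sum_v\sum_{x'}\Pr[X'=x'\mid U=v]\,\Pr[U=v,\ X\text{ not heavy},\ |X\triangle x'|\le4\eta m].$$
This is at most $2^{(1-\varepsilon/2)m}\,2^{\varepsilon m/4}\,2^{-m+o(m)}=2^{-\Omega(m)}$.

By Hoeffding's inequality, each of $X$ and $X'$ has at least $(1/2-\eta)m$ elements except with probability $\delta+2^{-\Omega(m)}$. Outside all these exceptional events,
$$|X\cup X'|=\tfrac12\big(|X|+|X'|+|X\triangle X'|\big)\ge(1/2+\eta)m.\qquad∎$$

### A.2 Proof for §5

*Proof of Theorem 2.* The parameters here, other than $q$, are local to this proof. Let $\delta=n^{-\gamma/6}$. Divide the stream into frames of length $d$, the least integer with $\max(q,1-\rho)^d\le n^{-2}$. Let $m=\Theta(n/\log n)$ be a power of two. Choose $r,r'\le d$ with
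$$\alpha=q^r=\Theta(\delta^3),\qquad p=q^{r'}=\Theta\big(1/(\delta^2m)\big).$$

For $j=0,\dots,\log_2m-1$, the property reads one frame and then skips $2^j$ frames if that frame has an odd number of $b$'s. It next skips $2m-\log_2m$ frames. At this point it has read $2m+i$ frames for some $0\le i<m$. It enters safe if frame $2m+i+1$ begins with $a^r$ and frame $3m+i+1$ begins with $a^{r'}$. Otherwise it fails. This takes $O(md)$ states and at most $4md$ events. We choose the constant in $m$ so that both are at most $n$.

Let $X_i$ and $Y_i$ indicate that these two frames of the stream have completions with the required beginnings. These indicators are independent, with means $\alpha$ and $p$. The optimal monitor alarms unless $X_i=Y_i=1$ for some $i$, an event of probability at most $m\alpha p=O(\delta)$.

Let $\nu$ choose $i$ uniformly and condition $\mu$ on $X_i=Y_i=1$. Except with probability $O(1/n)$, each of the first $2m$ frames contains a $?$, so every offset $i$ is possible. Hence $M$ alarms under $\nu$ with probability at most $\mathrm{fp}(M)+O(1/n)$.

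Let $\nu'$ condition only on $Y_i=1$, and let $U$ be the monitor's state after $3m$ frames. By independence, the mutual informations under $\mu$ satisfy $\sum_iI(X_i;U)\le n^{1-\gamma}$. The relative entropy of the law of $U$ given $X_i=1$ from the law of $U$ is at most $I(X_i;U)/\alpha$. By Pinsker's and Jensen's inequalities, the alarm probabilities under $\nu$ and $\nu'$ differ by
$$O\Big(\sqrt{n^{1-\gamma}/(\alpha m)}\Big)=O(\delta).$$

Finally, $\nu'$ has density $\sum_iY_i/(mp)$ with respect to $\mu$. This density has variance at most $1/(mp)$, so $\nu'$ is within distance $O(\delta)$ of $\mu$. Adding the three bounds proves the theorem. ∎
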